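\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Iterative Hard Weighted Thresholding:\\ A Short Proof from the Definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Building on the weighted sparsity of Rauhut and Ward, Jo introduced Iterative
Hard Weighted Thresholding (IHWT) and proved that it converges linearly to a
neighborhood of the signal under a weighted Restricted Isometry Property (RIP).
His guarantee has a general form, valid for all weights, and a weighted $\ell_1$
form, valid for bounded weights. We prove both directly from the definition of
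the RIP, using the parallelogram law and the Cauchy--Schwarz inequality. The
general form needs no auxiliary lemma. For the weighted $\ell_1$ form, a single
level set replaces the usual rearrangement and decomposition into blocks. Jo's
constants improve, and his hypothesis $\|\omega\|_\infty^2\le s/2$ relaxes to
$\|\omega\|_\infty^2\le 3s$, which is best possible.
\end{abstract}

\section{Introduction}

In compressed sensing one often knows in advance that some atoms are more likely
than others to appear in a signal. Rauhut and Ward \cite{RW} model this by
charging each atom a weight and bounding the total charge of the support. Jo
\cite{Jo} adapted the Iterative Hard Thresholding (IHT) algorithm of Blumensath
and Davies \cite{BD} to this model. His main result is an error bound for the
adapted algorithm \cite[Theorem 3.4]{Jo}, which he then expresses in terms of
the weighted $\ell_1$ norm \cite[Theorem 3.6]{Jo}.

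Jo's proof of the first statement follows \cite{BD}. A much shorter analysis of
IHT is due to Foucart \cite{F}, and it applies to weights without change. The
shortest existing route we know to the two statements is therefore Foucart's
argument, which rests on an operator norm lemma for RIP matrices, followed by the
block decomposition of \cite{RW, Jo}. This is the route against which we compare.
The present article offers the following:
\begin{enumerate}
\item A proof of the general guarantee by a single induction. It starts from the
same inequality as Foucart's, but it does without the operator norm lemma. Since
Foucart's proof is already very short, this saving is a modest one.
\item A proof of the weighted $\ell_1$ guarantee with no sorting, no partition
into blocks and no comparison of adjacent blocks. This removes the longest part
of the existing route.
\item As a by-product, the sharp condition on the weights. Under it, the
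guarantee of \cite{BD} holds in the weighted setting with no loss in the
constants.
\end{enumerate}

Section 2 fixes the definitions. Section 3 reviews the earlier arguments and
gives the proofs, which invoke no result from the literature. Section 4 lists two
questions that we leave aside.

\section{Weighted Sparsity}

The notions in this section are those of \cite{RW}. Fix weights
$\omega_1,\dots,\omega_N\ge1$. For $T\subseteq[N]$ and $\bm z\in\mathbb C^N$, put
\[
\omega(T)=\sum_{j\in T}\omega_j^2,\qquad
\|\bm z\|_{\omega,0}=\omega(\operatorname{supp}\bm z),\qquad
\|\bm z\|_{\omega,1}=\sum_j\omega_j|z_j|.
\]
We call $\bm z$ \emph{$(\omega,t)$-sparse} if $\|\bm z\|_{\omega,0}\le t$. The
vector $\bm z_T$ agrees with $\bm z$ on $T$ and vanishes elsewhere.

\begin{definition}
Given $\bm A\in\mathbb C^{m\times N}$, let
$q(\bm z)=\|\bm z\|_2^2-\|\bm{Az}\|_2^2$. The \emph{weighted restricted isometry
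constant} $\delta_{\omega,t}$ is the least $\delta\ge0$ such that
\begin{equation}\label{rip}
|q(\bm z)|\le\delta\|\bm z\|_2^2
\quad\text{for every $(\omega,t)$-sparse }\bm z.
\end{equation}
\end{definition}

\section{Iterative Hard Weighted Thresholding: A Direct Analysis}

\subsection{Intuition and Background}

Let $H_{\omega,s}(\bm z)$ be an $(\omega,s)$-sparse vector nearest to $\bm z$ in
the $\ell_2$ norm, with ties broken arbitrarily. Given samples
$\bm y=\bm{Ax}+\bm e$, where $\bm x\in\mathbb C^N$ and $\bm e\in\mathbb C^m$ are
arbitrary, IHWT computes
\begin{equation}\label{ihwt}
\bm x^0=\bm 0,\qquad
\bm x^{n+1}=H_{\omega,s}\bigl(\bm x^n+\bm A^*(\bm y-\bm{Ax}^n)\bigr).
\end{equation}
Write $\bm x^s=H_{\omega,s}(\bm x)$. The result to be proved is the following.

\begin{theorem}[{\cite[Theorems 3.4 and 3.6]{Jo}}]\label{jo}
If $\delta_{\omega,3s}<1/\sqrt{32}$, then for all $n\ge0$,
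\begin{equation}\label{jo1}
\|\bm x-\bm x^n\|_2\le2^{-n}\|\bm x^s\|_2+\|\bm x-\bm x^s\|_2
+4.34\,\|\bm A(\bm x-\bm x^s)+\bm e\|_2.
\end{equation}
If moreover $\|\omega\|_\infty^2\le s/2$, then
\begin{equation}\label{jo2}
\|\bm x-\bm x^n\|_2\le2^{-n}\|\bm x^s\|_2+6\Bigl(\|\bm x-\bm x^s\|_2
+\frac2{\sqrt s}\|\bm x-\bm x^s\|_{\omega,1}+\|\bm e\|_2\Bigr).
\end{equation}
\end{theorem}

The short proofs of bounds like \eqref{jo1}, as in \cite{F} and
\cite[Chapter 6]{FR}, first convert the RIP into a bound on the operator norm of
$\bm I-\bm A_T^*\bm A_T$, where $\bm A_T$ is a column submatrix. They then derive
a linear recursion for the error and sum it. The noiseless analysis in
\cite{TAG} takes an operator bound as its hypothesis. Garg and Khandekar
\cite{GK} and Blumensath \cite{B} do work from the definition of the RIP. However,
they need a step size no larger than the reciprocal of the upper isometry bound,
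which in general excludes the unit step in \eqref{ihwt}.

We apply \eqref{rip} to the sum and the difference of two consecutive errors.
Polarizing the RIP is a standard device, normally applied to unit vectors in
order to bound inner products \cite{C}. Here no normalization is needed: without
noise, the squared error is multiplied by at most $\delta/(1-\delta)$ at each
step. This is the required $1/4$ when $\delta=1/5$, and $1/\sqrt{32}<1/5$.

To reach \eqref{jo2} one must bound $\|\bm{Az}\|_2$ for a dense vector $\bm z$.
In the unweighted case, Needell and Tropp \cite{NT}, who credit Rudelson, do this
by duality, splitting a dual vector into its $s$ largest entries and the rest. Jo
observes that this splitting breaks down for weights, because a best
$(\omega,s)$-sparse approximation can leave large entries behind. He turns
instead to the method of \cite{RW}: sort by $|z_j|/\omega_j$, cut into blocks of
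nearly equal weight, and bound each block by a weighted average over its
predecessor. We keep the duality of \cite{NT}, but split at a fixed height. The
entries left behind are then small by definition, and it only remains to check
that the others form a sparse vector.

\subsection{Performance Guarantees}

We use three abbreviations:
\begin{enumerate}
\item $\bm r^n=\bm x^s-\bm x^n$,
\item $\bm\eta=\bm A(\bm x-\bm x^s)+\bm e$, so that
$\bm y-\bm{Ax}^n=\bm{Ar}^n+\bm\eta$,
\item $\epsilon=\|\bm\eta\|_2$.
\end{enumerate}

\subsubsection{Performance Guarantees: Arbitrary Weights}

The first theorem contains \eqref{jo1}.

\begin{theorem}\label{general}
If $\delta_{\omega,3s}\le1/5$, then for all $n\ge0$ the iterates \eqref{ihwt}
satisfy
\[
\|\bm x-\bm x^n\|_2\le2^{-n}\|\bm x^s\|_2+\|\bm x-\bm x^s\|_2
+4\,\|\bm A(\bm x-\bm x^s)+\bm e\|_2.
\]
\end{theorem}

\begin{proof}
It suffices to show $\|\bm r^n\|_2\le2^{-n}\|\bm x^s\|_2+4\epsilon$. This is true
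for $n=0$. Assume it for $n$, and write $\bm u=\bm r^{n+1}$, $\bm v=\bm r^n$ and
$R=2^{-n}\|\bm x^s\|_2$.

The vector thresholded in \eqref{ihwt} is $\bm x^s-\bm w$, where
$\bm w=\bm v-\bm A^*(\bm{Av}+\bm\eta)$. It is at least as close to $\bm x^{n+1}$
as to $\bm x^s$, that is, $\|\bm u-\bm w\|_2\le\|\bm w\|_2$. Square this, and
apply \eqref{rip} to the $(\omega,3s)$-sparse vectors $\bm u\pm\bm v$ and $\bm u$:
\begin{align*}
\|\bm u\|_2^2\le2\re\langle\bm u,\bm w\rangle
&=\tfrac12\bigl(q(\bm u+\bm v)-q(\bm u-\bm v)\bigr)
-2\re\langle\bm{Au},\bm\eta\rangle\\
&\le\tfrac15\bigl(\|\bm u\|_2^2+\|\bm v\|_2^2\bigr)
+\tfrac{12}5\,\epsilon\|\bm u\|_2,
\end{align*}
by the parallelogram law and $\|\bm{Au}\|_2\le\frac65\|\bm u\|_2$. If the claim
failed for $n+1$, we would have $2\|\bm u\|_2>R+8\epsilon$, and rearranging would
give
\[
\|\bm v\|_2^2\ge2\|\bm u\|_2\bigl(2\|\bm u\|_2-6\epsilon\bigr)
>(R+8\epsilon)(R+2\epsilon)\ge(R+4\epsilon)^2,
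\]
contrary to the claim for $n$.
\end{proof}

The opening inequality $\|\bm u\|_2^2\le2\re\langle\bm u,\bm w\rangle$ is the one
used by Foucart \cite{F}. The operator norm lemma with which he follows it gives
convergence in the wider range $\delta_{3s}<1/2$. The proof above shows that
Theorem \ref{jo} does not need it.

\subsubsection{Performance Guarantees: Bounded Weights}

Next we bound $\bm A$ on dense vectors. The case $t=s$,
$L=\sqrt{1+\delta_{\omega,s}}$ of the following statement strengthens
\cite[Proposition 3.5]{Jo} in both hypothesis and conclusion.

\begin{prop}\label{dense}
Let $t\ge\|\omega\|_\infty^2$ and $L>0$, and suppose that
$\|\bm{Az}\|_2\le L\|\bm z\|_2$ for all $(\omega,t)$-sparse $\bm z$. Then for all
$\bm z\in\mathbb C^N$,
\[
\|\bm{Az}\|_2\le L\bigl(\|\bm z\|_2+\sqrt{2/t}\,\|\bm z\|_{\omega,1}\bigr).
\]
\end{prop}

\begin{proof}
Rescale $\bm A$ so that $L=1$. Take a unit vector $\bm h$ with
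$\langle\bm{Az},\bm h\rangle=\|\bm{Az}\|_2$, and put
\[
\bm g=\bm A^*\bm h,\qquad B=\bigl\{j:|g_j|>\sqrt{2/t}\;\omega_j\bigr\}.
\]
Call a set $T\subseteq B$ \emph{light} if $\omega(T)\le t$. For a light set,
$\|\bm g_T\|_2^2=\langle\bm{Ag}_T,\bm h\rangle\le\|\bm g_T\|_2$, and so
\[
\|\bm g_T\|_2\le1,\qquad
\omega(T)\le\tfrac t2\|\bm g_T\|_2^2\le\tfrac t2.
\]
Hence the union of two light sets is light. All subsets of $B$ with at most one
element are light, so $B$ itself is light. Thus $\|\bm g_B\|_2\le1$, and
splitting the inner product over $B$ and its complement gives
\[
\|\bm{Az}\|_2=\langle\bm z,\bm g\rangle
\le\|\bm z\|_2+\sqrt{2/t}\,\|\bm z\|_{\omega,1}.\qedhere
\]
\end{proof}

The second theorem contains \eqref{jo2}, and so completes the proof of Theorem
\ref{jo}.

\begin{theorem}\label{bounded}
If $\delta_{\omega,3s}\le1/5$ and $\|\omega\|_\infty^2\le3s$, then for all
$n\ge0$ the iterates \eqref{ihwt} satisfy
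\begin{equation}\label{final}
\|\bm x-\bm x^n\|_2\le2^{-n}\|\bm x^s\|_2+6\Bigl(\|\bm x-\bm x^s\|_2
+\frac1{\sqrt s}\|\bm x-\bm x^s\|_{\omega,1}+\|\bm e\|_2\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Let $\bm z=\bm x-\bm x^s$. Proposition \ref{dense} with $t=3s$ and
$L=1.1>\sqrt{6/5}$ gives
\[
\|\bm z\|_2+4\|\bm{Az}+\bm e\|_2
\le5.4\,\|\bm z\|_2+\frac{4.4}{\sqrt s}\|\bm z\|_{\omega,1}+4\|\bm e\|_2.
\]
Insert this into Theorem \ref{general}.
\end{proof}

For $\omega\equiv1$, inequality \eqref{final} is exactly the guarantee of
Blumensath and Davies \cite{BD}. The additional factor $2$ in \eqref{jo2} is
therefore not a cost of using weights.

The condition $\|\omega\|_\infty^2\le3s$ cannot be relaxed, even with larger
constants in \eqref{final}. Suppose that $\omega_j^2>3s$ for some $j$, and that
$\omega_i^2\le s$ for some $i$ (otherwise only $\bm0$ is $(\omega,s)$-sparse).
Let $\bm b_1,\dots,\bm b_N$ be the standard basis, and let $\bm A$ be the
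identity matrix with its $j$th column replaced by $K\bm b_i$, where $K>0$. Every
$(\omega,3s)$-sparse vector vanishes at $j$, so $\delta_{\omega,3s}=0$. For
$\bm x=\bm b_j$ and $\bm e=\bm0$ we have $\bm x^s=\bm0$ and
$\bm A^*\bm y=K\bm b_i+K^2\bm b_j$. Thus $\bm x^1=K\bm b_i$, which is a fixed
point because $\bm{Ax}^1=\bm y$. The error exceeds $K$ for all $n\ge1$, while the
right side of \eqref{final} does not depend on $K$.

\section{Conclusion and Future Directions}

Both forms of Jo's guarantee follow from two elementary observations. The RIP,
applied to the sum and difference of consecutive errors, already forces the rate
$1/2$. And the large entries of a dual vector form a sparse set, because any
subset of them that fits in the budget $t$ uses at most half of it. The second
observation also yields the sharp condition on the weights.

Two questions are not addressed here:
\begin{enumerate}
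\item Like Theorem \ref{jo}, our results concern the exact projection
$H_{\omega,s}$. Is there an equally short analysis of the sorting surrogate used
in the experiments of \cite{Jo}?
\item What is the largest bound on $\delta_{\omega,3s}$ under which IHWT recovers
all $(\omega,s)$-sparse signals for all weights, and does it differ from the
unweighted one?
\end{enumerate}

\end{document}
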